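# Noise Tails Limit Column Thresholding: Signal Strength Thresholds for Non-Uniform Sparse Spikes under Partite Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Xian and Ying showed that an $s$-sparse unit vector $u\in\mathbb R^d$ with a coordinate of constant size can be estimated from $Y=\beta uu^\top+W$ in polynomial time at $\beta=O(\sqrt{s\log d})$, provided $W$ is Gaussian. We determine how far this result extends. The off-diagonal noise may have any sufficiently smooth, symmetric, unimodal density with a finite fourth moment. The diagonal remains Gaussian, and $s=d^{\phi+o(1)}$ with $0<\phi<1$. For spikes with a fixed number $r$ of constant-size coordinates, we locate the signal strength at which polynomial-time estimators can do better than recover those coordinates alone. The upper bound is unconditional, and the lower bound assumes the $k$-partite planted clique conjecture. Under this conjecture, the scaling $\sqrt{s\log d}$ is attainable exactly when the noise is sub-Gaussian, although exhaustive search attains it for every density in our class. For Student noise with $\nu>4$ degrees of freedom, the threshold is $\min\{s,\sqrt s\,(d/s)^{1/(r(\nu+1)+1)}\}$ up to a factor $d^{o(1)}$. For tails of type $e^{-c|x|^\gamma}$, we obtain its exact constant.

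## 1. Introduction

We consider estimating an $s$-sparse unit vector $u\in\mathbb R^d$ from the symmetric matrix

$$Y=\beta uu^\top+W. \tag{1}$$

The entries of $W$ on and above the diagonal are independent. Diagonal entries are $\mathcal N(0,2)$, and the others have a fixed density $f$. For standard normal $f$, this is the sparse spiked Wigner model with GOE noise. We ask how much a few large coordinates of $u$ help an efficient estimator, and how the answer depends on $f$.

**Information-theoretic limits.** With Gaussian noise, estimation becomes possible at $\beta=\widetilde\Theta(\sqrt s)$ (Banks et al., 2018). For spikes with small entries, a smooth non-Gaussian density typically acts only through its Fisher information (Krzakala et al., 2016; Perry et al., 2018).

**Polynomial-time algorithms.** Diagonal thresholding (Johnstone & Lu, 2009) and PCA together succeed at $\beta=\widetilde O(\min\{s,\sqrt d\})$. For nearly uniform spikes, this is optimal under the planted clique conjecture (Brennan et al., 2018).

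Cai et al. (2026) do better for non-uniform spikes. Their column thresholding method selects the column with the largest diagonal entry and keeps its $s$ largest entries. In Gaussian noise, it reaches constant error once $\beta\ge C\|u\|_\infty^{-1}\sqrt{s\log d}$. Large coordinates play a similar role in sparse phase retrieval (Wu & Rebeschini, 2021) and sparse CCA (Xu et al., 2026).

**Universality of the computational-statistical gap.** Existing results suggest that changing $f$ should matter little. Hardness transfers across broad classes of noise laws for submatrix detection (Brennan et al., 2019), tensor PCA (Lou et al., 2025) and low coordinate degree tests (Kunisky, 2025). For sparse PCA at strengths of order $s$, guarantees comparable to the Gaussian ones survive symmetric heavy-tailed noise (d'Orsi et al., 2023; Novikov, 2023). We show that this universality fails for non-uniform spikes.

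**Our contributions.** Fix $\mu_1\ge\dots\ge\mu_r>0$ with $\|\mu\|_2<1$. Let $\mathcal U(s,\mu)$ be the set of $s$-sparse unit vectors whose $l$-th largest magnitude is at least $\mu_l$ for each $l\le r$. The case $r=1$ is the class of Cai et al. (2026). Recovering only the $r$ large coordinates guarantees overlap $\|\mu\|_2$, and we ask when one can do better. Define

$$\tau=\beta\sqrt{\frac{1-\|\mu\|_2^2}{s}},\qquad F(a)=\prod_{l=1}^r f(\mu_l a),\qquad \Psi(a,b)=d\int_a^bF(x)\,dx, \tag{2}$$

with $\Psi(a,b)=0$ if $b\le a$. The following results hold for $s=d^{\phi+o(1)}$, $0<\phi<1$, and for densities satisfying Assumption 2.1. All hardness statements assume the $k$-partite planted clique conjecture.

- **One criterion covers all these noise laws.** A polynomial-time estimator beats the overlap $\|\mu\|_2$ when $\Psi(\tau,\sqrt\beta)\ll\beta^2$, and none does when $\Psi(\tau,\sqrt\beta)\gg\beta^2$. Theorems 2.3 and 3.2 make this precise, with slack $1\pm\epsilon$ in $\tau$ and $d^{\pm\epsilon}$ elsewhere.

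- **The improved scaling requires light tails.** Strength $O(\sqrt{s\log d})$ suffices in polynomial time if and only if the noise is sub-Gaussian. Strength $s^{1/2+\eta}$ suffices for every small $\eta>0$ if and only if all moments are finite (Corollary 4.3). Exhaustive search always succeeds at $O(\sqrt{s\log d})$ (Theorem 2.4).

- **The thresholds are explicit.** We obtain the exact exponent for polynomial tails and the exact constant for tails $e^{-c|x|^\gamma}$ (Corollaries 4.1 and 4.2). For Student noise, our algorithm improves on column thresholding by a polynomial factor.

**Notations:** Limits are taken as $d\to\infty$, with $f$, $\mu$ and $\phi$ fixed. We write $L=\log d$, $Z\sim f$ and $\mathcal T=\operatorname{supp}(u)$. The principal submatrix on $H$ is $Y_H$, and $Y_{H,j}$ is column $j$ restricted to $H$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C$ may depend on fixed parameters.

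## 2. Column screening

Throughout the paper, $s=d^{\phi+o(1)}$ with $0<\phi<1$, $\beta/\sqrt s\to\infty$, and $\beta\le d$. We also assume the following.

**Assumption 2.1.** *The density $f$ is positive, smooth, even and nonincreasing on $[0,\infty)$, and $\mathbb EZ^4<\infty$. For all integers $j\ge0$ and $p\ge1$,*

$$\mathbb E\sup_{|\theta|\le1}\left|\frac{f^{(j)}(Z-\theta)}{f(Z)}\right|^p<\infty. \tag{3}$$

Examples are the logistic density, Student densities with $\nu>4$, and densities proportional to $\exp(-c(1+x^2)^{\gamma/2})$ with $\gamma>0$. The last family includes the Gaussians. Finite mixtures of such densities also qualify.

As usual for reductions to continuous models, algorithms use exact real arithmetic and linear algebra. They can sample from $f$ and from Gaussian and uniform laws, evaluate $f$ and its derivatives, and use finitely many parameters depending on $d$. Estimators output unit vectors.

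**Definition 2.2.** *The strength $\beta$ is **tractable** if there are a polynomial-time estimator $\hat u$ and a constant $c>0$ such that $|\langle\hat u,u\rangle|\ge\|\mu\|_2+c$ w.h.p., uniformly over $u\in\mathcal U(s,\mu)$ and true strengths $\beta'\in[\beta,2\beta]$.*

### 2.1. Algorithm

To see why column thresholding must be modified, take Student noise and a spike with one entry $\mu_1$ and $s-1$ equal entries. In the selected column, all but $o_P(s)$ support entries have magnitude below $2\tau$. The expected number of out-of-support entries above that level has order $d\tau^{-\nu}$. If this is much larger than $s$, the $s$ largest entries contain only $o_P(s)$ support indices. Column thresholding therefore needs

$$\beta=\Omega\big(\sqrt s\,(d/s)^{1/\nu}\big). \tag{4}$$

We make three changes. First, we keep many more than $s$ candidates, since PCA tolerates $o(\beta^2)$ of them. Second, we retain an index only if its entries in the $r$ selected columns are nearly proportional to the large coordinates. Third, we discard very large column entries unless the diagonal confirms them.

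---

**Algorithm 1** Column Screening

1. **Input:** matrix $Y$, integer $r$, nominal strength $\beta$, level $t$.
2. Let $H$ index the $r$ largest diagonal entries, and let $i_0$ index the largest.
3. Set $\hat z=Y_{H,i_0}/\sqrt{|Y_{i_0i_0}|}$ and $D=\{j:Y_{jj}\ge3\sqrt L\}$.
4. Let $P$ contain each $j\notin H$ for which $\|Y_{H,j}-c\hat z\|_\infty\le\log t$ for some real $c$ with $t/\sqrt\beta\le|c|\le L$.
5. Set $\mathcal C=(D\cup P)\setminus H$. Let $v$ be a leading unit eigenvector of $Y_{\mathcal C}$, padded with zeros ($v=0$ if $\mathcal C=\emptyset$).
6. **Output:** a unit vector $\hat u$ maximizing $w^\top Yw$ over $\mathbb R^H\oplus\mathbb Rv$.

---

### 2.2. Computational Complexity

For each $j$, line 4 only requires intersecting $O(r)$ intervals. The total cost is $O(d+|\mathcal C|^3)$. Under the hypothesis of the next theorem, $|\mathcal C|=o_P(\beta^2)$.

### 2.3. Theoretical analysis

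**Theorem 2.3.** *Fix $\epsilon\in(0,1)$. Suppose that $t\to\infty$, $t\le\beta$, and*

$$\Psi\big((1-\epsilon)t,\ d^{\epsilon}\sqrt\beta\big)\le d^{-\epsilon}\beta^2. \tag{5}$$

*Then, uniformly over $u\in\mathcal U(s,\mu)$ and true strengths in $[\beta,2\beta]$, Algorithm 1 satisfies*

$$1-\langle\hat u,u\rangle^2\le st^2/\beta^2+o_P(1).$$

*In particular, $\beta$ is tractable if (5) holds with $t=\tau$.*

The proof is in Appendix A.3. The function $\Psi$ counts, up to logarithms, the noise coordinates that pass the screen. The next result shows that these coordinates are no obstacle when running time is unrestricted.

**Theorem 2.4.** *If $\beta\ge\sqrt{s\log d}$, an exhaustive-search estimator satisfies*

$$1-\langle\hat u,u\rangle^2\le C\,(s\log d/\beta^2)^{1/4}+o_P(1),$$

*uniformly over all $s$-sparse unit vectors and true strengths in $[\beta,2\beta]$.*

Appendix A.4 contains the proof. We have not optimized the exponent $1/4$.

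## 3. Computational lower bound

In the partite planted clique problem, $n$ vertices are divided into $K$ known parts of equal size. Under the null hypothesis, the graph is $G(n,1/2)$. Under the alternative, one uniformly random vertex is chosen from each part, and these vertices are made into a clique.

**Conjecture 3.1** ($k$-partite planted clique; Brennan & Bresler, 2020; Bresler & Jiang, 2023, Conjecture 4). *Along any sequence with $n\to\infty$ and $\limsup\log K/\log n<1/2$, the two error probabilities of any randomized polynomial-time test sum to at least $1-o(1)$.*

**Theorem 3.2.** *Assume Conjecture 3.1 and fix $\epsilon\in(0,1)$. Suppose that, along an infinite sequence of dimensions,*

$$\Psi\big((1+\epsilon)\tau,\ d^{-\epsilon}\sqrt\beta\big)\ge d^{\epsilon}\beta^2. \tag{6}$$

*Along that sequence, there is a random pair $(\beta',u)$, independent of $W$, such that w.h.p. $u\in\mathcal U(s,\mu)$ and $\beta\le\beta'\le(1+1/L)^2\beta$. Given $Y=\beta'uu^\top+W$, every polynomial-time estimator satisfies*

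$$|\langle\hat u,u\rangle|\le\|\mu\|_2+o_P(1).$$

*In particular, $\beta$ is not tractable.*

The proof, in Appendix A.5, places the small coordinates of the spike at an amplitude that the noise often imitates. Two difficulties arise.

First, some support indices receive atypical noise and may become identifiable. We reveal them together with their entire rows, and show that every other index still has a small posterior probability of lying in the support.

Second, the large coordinates reveal the signs of the small ones. What remains is a submatrix problem with known signs, where detection can be easy even when recovery is hard. For uniform priors, Schramm & Wein (2022) prove low-degree hardness of recovery, and Bresler & Jiang (2023) derive part of the hard range from Conjecture 3.1. We need the full range, with unequal weights and prior probabilities, and prove the required statement as Lemma A.6.

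## 4. Explicit thresholds

The following corollaries are proved in Appendix A.6. Their positive parts are unconditional, and their negative parts assume Conjecture 3.1.

**Corollary 4.1** (Polynomial tails). *Suppose that $f(x)=|x|^{-\nu-1+o(1)}$ as $|x|\to\infty$, and let*

$$\beta_*=\min\Big\{s,\ \sqrt s\,(d/s)^{\frac1{r(\nu+1)+1}}\Big\}=d^{\chi_*+o(1)}.$$

*Let $\beta=d^\chi$ with $\phi/2<\chi\le1$. If $\chi>\chi_*$, Algorithm 1 with $t=\tau/L$ has overlap $1-o_P(1)$. If $\chi<\chi_*$, then $\beta$ is not tractable.*

For $r=1$, the optimal exponent of $d/s$ is $1/(\nu+2)$, compared with $1/\nu$ in (4). If $\phi\le2/(\nu+4)$, the threshold is $s^{1+o(1)}$, so one large coordinate gives no polynomial advantage over diagonal thresholding. This also holds for Gaussian noise mixed with any fixed positive proportion of Student noise.

**Corollary 4.2** (Exponential-type tails). *Suppose that $-\log f(x)\sim c|x|^\gamma$ with $c,\gamma>0$, and let*

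$$\beta_*=\frac{\sqrt s\,\big(c^{-1}\log(d/s)\big)^{1/\gamma}}{\|\mu\|_\gamma\sqrt{1-\|\mu\|_2^2}},\qquad \|\mu\|_\gamma=\Big(\sum_l\mu_l^\gamma\Big)^{1/\gamma}.$$

*For fixed $\vartheta>0$, the strength $\vartheta\beta_*$ is tractable if $\vartheta>1$ and is not tractable if $\vartheta<1$.*

Thus the noise determines the relevant measure of non-uniformity. It is $\|\mu\|_\gamma$ for exponential-type tails, and the number of large coordinates for polynomial tails.

For GOE noise and $r=1$, the threshold is $\sqrt{2s\log(d/s)}\big/\big(\mu_1\sqrt{1-\mu_1^2}\big)$. Since $\mu_1$ can be any small constant, neither $\|u\|_\infty^{-1}$ nor $\sqrt{\log d}$ can be removed from the requirement of Cai et al. (2026) by a polynomial-time method.

**Corollary 4.3** (When the improved scaling survives).

*(a) The strength $C\sqrt{s\log d}$ is tractable for some constant $C$ if and only if $Z$ is sub-Gaussian.*

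*(b) The strength $s^{1/2+\eta}$ is tractable for every $\eta\in(0,1/2)$ if and only if all moments of $Z$ are finite.*

## 5. Conclusions

Under the partite planted clique conjecture, finitely many large coordinates help an efficient estimator to the extent that they reduce the number of plausible indices below $\beta^2$. Light tails make this reduction cheap. Polynomial tails restore a polynomial computational-statistical gap.

Our results require fixed $\mu$, a Gaussian diagonal and Assumption 2.1. The exact constant in Corollary 4.2 concerns beating the overlap $\|\mu\|_2$. We do not determine the best constant for every target accuracy.

## A. Proofs

We collect known tools in Appendix A.1 and build the reduction in Appendix A.2. The theorems and corollaries follow in Appendices A.3–A.6. We write $z=\sqrt{\beta'}u$, so that $Y=zz^\top+W$. Distances between laws are in total variation.

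### A.1. Auxiliary Lemmas

**Lemma A.1** (Latała, 2005). *Let $U$ be a symmetric $m\times m$ matrix with zero diagonal and independent entries of density $f$ above it. Then $\mathbb E\|U\|\le C\sqrt m$.*

**Lemma A.2** (Tropp, 2012). *Let $X_i$ be independent positive semidefinite matrices of dimension at most $d$, with $\|X_i\|\le R$. If $x\ge6\|\sum_i\mathbb EX_i\|$, then $\mathbb P(\|\sum_iX_i\|\ge x)\le d\,2^{-x/R}$.*

**Lemma A.3** (Ma & Wu, 2015; Brennan et al., 2018). *There is $c_0>0$ with the following property. For $R\ge2$ and $0<\theta\le c_0/\sqrt{\log R}$, a randomized map running in time $\operatorname{poly}(R)$ sends the bit $1$ to within $O(R^{-3})$ of $\mathcal N(\theta,1)$, and a fair bit to within $O(R^{-3})$ of $\mathcal N(0,1)$.*

We also use *noise completion*, as in the Bernoulli rotations of Brennan & Bresler (2020). Let $g$ be a standard Gaussian vector and $\Phi$ a known linear map of norm at most $\sigma$. Adding an independent $\mathcal N(0,\sigma^2I-\Phi\Phi^*)$ vector to $\Phi g$ gives $\mathcal N(0,\sigma^2I)$. This applies to the GOE, which is isotropic for the Frobenius inner product on symmetric matrices.

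### A.2. Technical Lemmas

The first lemma is a version of the Gaussian-source reduction of Lou et al. (2025). We include a proof under (3).

**Lemma A.4.** *Fix $\delta>0$ and let $\Lambda=d^\delta$. A randomized polynomial-time map sends $X\sim\mathcal N(\Lambda\theta,1)$ to within $O(d^{-3})$ of $f(\cdot-\theta)$, uniformly over $|\theta|\le1/\Lambda$.*

*Proof.* Let $p=\lceil3/\delta\rceil$, let $\mathrm{He}_j$ denote the probabilists' Hermite polynomials, and set

$$g(X,y)=\sum_{j=1}^p\frac{(-1)^j\,\mathrm{He}_j(X)f^{(j)}(y)}{j!\,\Lambda^jf(y)}.$$

Since $\mathbb E\,\mathrm{He}_j(X)=(\Lambda\theta)^j$, the function $f(y)(1+\mathbb Eg(X,y))$ is the degree-$p$ Taylor polynomial of $f(y-\theta)$. By (3), its $L^1$ error is $O(\Lambda^{-p-1})$. Also $\int fg\,dy=0$ for every $X$.

Let $\bar g$ be $g$ clipped to $[-1,1]$. Draw $y\sim f$ and accept it with probability $(1+\bar g)/2$. Repeat at most $d$ times, and output $0$ if all trials fail.

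Put $e(X)=\int f|g-\bar g|$. Since $|g-\bar g|\le|g|^p$ and $|\Lambda\theta|\le1$, condition (3) gives $\mathbb Ee(X)=O(\Lambda^{-p})$. If $e(X)\le1/2$, each trial succeeds with probability at least $1/4$, and the accepted density is within $2e(X)$ of $f(1+g)$ in $L^1$. If $e(X)>1/2$, any probability measure differs from $f(1+g)\,dy$ by total mass at most $3+e(X)\le7e(X)$. Averaging over $X$ finishes the proof. $\square$

The next lemma uses the diagonal planting and cloning devices of Brennan et al. (2018; 2019) and Brennan & Bresler (2020).

**Lemma A.5.** *Suppose that $K\le M\le d$ and $M\to\infty$. In polynomial time, a graph with $K$ parts of size $M$ can be mapped to symmetric matrices $G,G'$, indexed by $K$ parts of size $4M$, with the following laws up to $o(1)$ error.*

- *Under the alternative, $G$ and $G'$ equal $L^{-1}\mathbf 1_S\mathbf 1_S^\top$ plus two independent GOE matrices. The set $S$ has one index in each part and is independent of the noise.*
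- *Under the null, the entries of $G'$ above the diagonal are independent standard normals, independent of $G$.*

*Proof.* Add $3M$ vertices to each part, deciding all new edges by fair coins. In each part, draw $N\sim1+\operatorname{Bin}(4M-1,1/2)$. W.h.p. $N\ge M$ in every part. Put loops on the $M$ old vertices and on $N-M$ new ones, and then permute each part uniformly.

Under the alternative, the looped set in each part is uniform given its size, and the clique vertex is uniform within that set. Equivalently, clique vertices have loops and all other loops are independent fair coins. Under the null, the edges are fair coins independent of the loops.

Apply Lemma A.3 to the entries on and above the diagonal, with $R=4KM$ and $\theta=\sqrt2/L$. Add independent $\mathcal N(0,1)$ variables to the diagonal, and call the resulting symmetric matrix $X$. Output $(X\pm W')/\sqrt2$ for an independent GOE matrix $W'$. $\square$

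**Lemma A.6.** *Assume Conjecture 3.1 and fix $\delta>0$. Let $B>0$ and $k$ satisfy $Bd^\delta\le k\le\min\{B^2,d\}$, and put $\rho=k/(B^2d^\delta)$. Let $\mathcal D$ be data that can be sampled in polynomial time and that include a set $J\subset[d]$ and vectors $p,\omega\in[0,1]^J$. Suppose that w.h.p.*

$$\max_jp_j\le\rho,\qquad\sum_jp_j\le2k. \tag{7}$$

*Given $\mathcal D$, draw independent $\xi_j\sim\operatorname{Bernoulli}(p_j)$, set $x_j=\omega_j\xi_j$, and let $X=(B/k)xx^\top+\mathrm{GOE}$. Then every vector $v$ with $\|v\|\le1$ computed from $(\mathcal D,X)$ in polynomial time satisfies $\langle v,x\rangle=o_P(\sqrt k)$.*

*Proof.* Suppose instead that $|\langle v,x\rangle|\ge c\sqrt k$ with probability at least $c>0$ along a subsequence. Put

$$\lambda=B/k,\qquad K=\lceil BL^6\rceil,\qquad M=\lceil Bd^{\delta/2}\rceil.$$

For large $d$, we have $d^\delta\le K\le M\le k$, and $n=KM$ satisfies $\limsup\log K/\log n<1/2$. We build a test from the matrices of Lemma A.5.

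The test first samples $\mathcal D$. It answers "null" if (7), or any of the observable high-probability bounds below, fails. On these events, the analysis uses an ideal construction with the stated means and fresh Gaussian noise. This changes the joint law by $o(1)$.

*Step 1: Centering the signal.* Let $\ell=\lceil4/\delta\rceil$ and $c_i=d^{-i\delta/4}$ for $i\ge0$. Consider auxiliary observations

$$y^i=c_i\xi+g^i,\qquad 1\le i\le\ell,$$

where the $g^i$ are independent standard Gaussian vectors. The test samples $(y^1,\dots,y^\ell)$ from its marginal law, using a dummy copy of $\xi$ that it then discards.

Given $\mathcal D,y^1,\dots,y^i$, the coordinates of $\xi$ are independent, with computable means $p^i_j$. Here $p^0=p$, and round $i$ multiplies the odds by $\exp(c_iy^i_j-c_i^2/2)$. W.h.p. all $|y_j^i|\le L$, and then

$$p_j^i\le2p_j,\qquad|p^i_j-p^{i-1}_j|\le CLc_ip_j.$$

Write $\odot$ for the entrywise product. Set $m^i=\omega\odot p^i$, $\Delta^0=m^0$, and $\Delta^i=m^i-m^{i-1}$ for $i\ge1$. By (7), $\lambda\|p\|\le\lambda\sqrt{2k\rho}=\sqrt2d^{-\delta/2}$. Hence

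$$\lambda\|\Delta^i\|\le CLc_id^{-\delta/2}=o(c_{i+1}),\qquad0\le i\le\ell. \tag{8}$$

With $m=m^\ell$ and $\bar x=x-m$, we have

$$xx^\top=\bar x\bar x^\top+\sum_{i=0}^{\ell}\big(x\Delta^{i\top}+\Delta^ix^\top\big)-mm^\top. \tag{9}$$

*Step 2: Generating the centered term.* Greedily divide $J$ into blocks $J_1,\dots,J_K$ with $\sum_{j\in J_b}p_j\le2k/K+1\le3k/K$. For each index $a$ in part $b$ of $G$, independently draw $\xi^{(a)}\in\{0,1\}^{J_b}$ with independent coordinates of means $p^\ell_j$. Let column $a$ of a matrix $A$ equal $\omega\odot(\xi^{(a)}-p^\ell)$ on $J_b$, and zero elsewhere.

Under the alternative, define $\xi$ by concatenating the $\xi^{(a)}$ for $a\in S$. This is a draw from the posterior, so $(\mathcal D,\xi,y^1,\dots,y^\ell)$ has the joint law of Step 1. Moreover, $A\mathbf 1_S=\bar x$.

By the scalar Chernoff bound, w.h.p. every column of $A$ has squared norm at most $CLk/K$. Each column has covariance at most $2\rho I$, and $M\rho=o(k/K)$. Apply Lemma A.2 in each block to the outer products of the columns, replacing a column by zero if it violates the norm bound. Since $A$ is block diagonal, w.h.p.

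$$\|A\|^2\le\alpha:=L^3k/K.$$

The map $U\mapsto\lambda LAUA^\top$ therefore has norm at most $\lambda L\alpha\le L^{-2}$. Applying it to $G$ and completing the noise gives

$$X_0=\lambda\bar x\bar x^\top+W_0/\sqrt2.$$

Here $W_0$ is GOE and is independent of $\mathcal D$, $S$, the $y^i$ and the $\xi^{(a)}$.

*Step 3: Generating the linear terms.* For $0\le i<\ell$, the test can compute

$$\frac{\lambda}{c_{i+1}}(\omega\odot y^{i+1})\Delta^{i\top}=\lambda x\Delta^{i\top}+\frac{\lambda}{c_{i+1}}(\omega\odot g^{i+1})\Delta^{i\top}.$$

The last term is the image of $g^{i+1}$ under a linear map determined by $\mathcal D,y^1,\dots,y^i$. By (8), this map has norm $o(1)$. Noise completion gives $Q^i=\lambda x\Delta^{i\top}+E^i$, where $E^i$ has independent $\mathcal N(0,1/(4\ell))$ entries conditionally on

$$\mathcal D,\ \xi,\ g^1,\dots,g^i,\ E^0,\dots,E^{i-1}.$$

Thus the $E^i$ are mutually independent and independent of $(\mathcal D,\xi,W_0)$. By (9),

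$$\widetilde X:=X_0+\sum_{i<\ell}(Q^i+Q^{i\top})-\lambda mm^\top=\lambda xx^\top+\widetilde W-\lambda(x\Delta^{\ell\top}+\Delta^\ell x^\top),$$

where $\widetilde W=W_0/\sqrt2+\sum_{i<\ell}(E^i+E^{i\top})$ is GOE and independent of $(\mathcal D,\xi)$.

By (8), the last term has Frobenius norm at most $2\sqrt d\,c_{\ell+1}=o(1)$. Conditionally on $\mathcal D$, $\xi$, the $y^i$ and the $E^i$, it is a deterministic shift of the Gaussian matrix $W_0/\sqrt2$. Hence $(\mathcal D,x,\widetilde X)$ is within $o(1)$ of $(\mathcal D,x,X)$.

*Step 4: Testing.* Compute $v$ from $(\mathcal D,\widetilde X)$, and put $w=A^\top v/\sqrt\alpha$, so that $\|w\|\le1$. Declare a clique if

$$\sum_{a\ne a'}w_aw_{a'}G'_{aa'}>L.$$

Under the null, this sum is conditionally a centered Gaussian of variance at most $2$. The false alarm probability is therefore $o(1)$.

Under the alternative, $\|m\|\le2\|p\|=o(\sqrt k)$ because $\rho\le d^{-\delta}$. With probability at least $c-o(1)$,

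$$\langle w,\mathbf 1_S\rangle^2=\langle v,\bar x\rangle^2/\alpha\ge c^2K/(4L^3).$$

On this event, the statistic has conditional mean at least $L^{-1}(c^2K/(4L^3)-1)\gg L$ and conditional variance at most $2$. The two error probabilities sum to at most $1-c+o(1)$, contradicting Conjecture 3.1. $\square$

### A.3. Proof of Theorem 2.3

*Step 1: The large coordinates.* W.h.p. $\max_j|W_{jj}|<3\sqrt L$. Condition on such a diagonal, which fixes $H$, $i_0$ and $D$. Then

$$D\subset\mathcal T,\qquad z_j^2\le6\sqrt L\quad\text{for }j\notin D. \tag{10}$$

Label $H$ as $1,\dots,r$ in decreasing order of diagonal entries. Then $z_l^2\ge\beta\mu_l^2-6\sqrt L$ for $l\le r$. Choose the sign of $z$ so that $z_{i_0}>0$. The definition of $\hat z$ gives $\|\hat z-z_H\|_\infty=O_P(\sqrt{L/\beta})$.

Condition also on a block $W_H$ with $\|W_H\|\le L$ and $\|\hat z-z_H\|_\infty\le1/L$, which holds w.h.p. The vector $h=\hat z/\sqrt\beta$ then satisfies $\mu_l-o(1)\le|h_l|\le2$.

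*Step 2: The missed mass.* Let $j\notin H\cup\mathcal C$ have $|z_j|\ge t/\sqrt\beta$. By (10), the choice $c=z_j$ is allowed in line 4. Since it failed, $\|W_{H,j}\|_\infty>\log t-1$. The expected sum of $z_j^2$ over such indices is at most $2\beta r\,\mathbb P(|Z|>\log t-1)=o(\beta)$. Therefore

$$\|z\|^2-\|z_{H\cup\mathcal C}\|^2\le st^2/\beta+o_P(\beta). \tag{11}$$

*Step 3: The number of candidates.* Suppose that $j\notin\mathcal T$ passes line 4 with $c=a_0/\sqrt\beta>0$. Then $\|W_{H,j}-ah\|_\infty\le\log t+2$ for all $a\in[a_0,a_0+1]$. For $a\ge t$ and large $d$, every point $y$ of this cube satisfies $|y_l|\ge(1-\epsilon)\mu_la$. By symmetry and monotonicity of $f$, whenever the range in line 4 is nonempty,

$$\mathbb P(j\in P)\le2(2\log t+4)^r\int_t^{L\sqrt\beta+1}F((1-\epsilon)a)\,da.$$

Condition (5) gives $\mathbb E|P\setminus\mathcal T|\le CL^rd^{-\epsilon}\beta^2$. As $s=o(\beta^2)$, we obtain $|\mathcal C|=o_P(\beta^2)$.

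*Step 4: Putting everything together.* The set $\mathcal C$ is independent of the off-diagonal entries of $W_{H^c}$. Lemma A.1 therefore gives $\|W_{\mathcal C}\|=o_P(\beta)$. The variational characterization of $v$ yields

$$\langle v,z\rangle^2\ge\|z_{\mathcal C}\|^2-2\|W_{\mathcal C}\|. \tag{12}$$

Fix $l\in H$ and consider $\sum_{j\in\mathcal C}v_jW_{lj}$. By Cauchy–Schwarz, the indices in $\mathcal T$ contribute $O_P(\sqrt s)$. Every other index lies in $P$, so it has $|W_{lj}|\le3L\sqrt\beta$. Multiplying each $W_{H,j}$, $j\notin\mathcal T$, by an independent random sign preserves the law of $W$ and leaves $\mathcal C$ and $v$ unchanged. These indices thus contribute a term with second moment at most $9L^2\beta$.

It follows that the compression of $W$ to $\mathbb R^H\oplus\mathbb Rv$ has norm $o_P(\beta)$. Hence

$$\langle\hat u,z\rangle^2\ge\|z_H\|^2+\langle v,z\rangle^2-o_P(\beta).$$

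Combine this with (11) and (12), and divide by $\|z\|^2\ge\beta$ to obtain the error bound.

Finally, if (5) holds at $t=\tau$, it holds at $t=(1-\epsilon/2)\tau$ with $\epsilon/2$ in place of $\epsilon$. The error is then at most $(1-\epsilon/2)^2(1-\|\mu\|_2^2)+o_P(1)$, so $\beta$ is tractable. $\square$

### A.4. Proof of Theorem 2.4

Condition on the diagonal as in Appendix A.3, so that (10) holds. Put $x=z_{D^c}$. Let $\bar Y$ be $Y_{D^c}$ with its off-diagonal entries clipped to $[-L,L]$. Let $\hat x$ minimize $\|\bar Y-ww^\top\|_F$ over

$$\mathcal X=\{w\in\mathbb R^{D^c}:\|w\|_0\le s,\ \|w\|^2\le2\beta,\ \|w\|_\infty^2\le L\}.$$

This set contains $x$ for large $d$.

*Step 1: The effect of clipping.* The mean of the clipped value of $\theta+Z$ vanishes at $\theta=0$ and has derivative $\mathbb P(|\theta+Z|<L)$. For $|\theta|\le L/2$, its bias is thus at most $|\theta|\,\mathbb P(|Z|\ge L/2)$. We can write

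$$\bar Y=xx^\top+\Xi+R,\qquad\|R\|\le2\beta\,\mathbb P(|Z|\ge L/2)+3\sqrt L=o(\beta).$$

Here $\Xi$ has zero diagonal. Its entries above the diagonal are independent, centered and bounded by $2L$, with variance at most $\mathbb EZ^2$.

*Step 2: A uniform bound.* Round each $w\in\mathcal X$ toward zero to multiples of $d^{-3}$. This changes $w^\top\Xi w$ by $o(1)$ and leaves at most $e^{5sL}$ vectors. Let $w'$ retain the entries of the rounded vector that exceed $L^{-2}$ in magnitude. There are at most $2\beta L^4$ such entries, so $w'$ takes at most $e^{10\beta L^5}$ values.

The difference $w^\top\Xi w-w'^\top\Xi w'$ is a sum of independent centered terms bounded by $4$, with total variance at most $C\beta^2$. Bernstein's inequality and a union bound show that w.h.p. its magnitude is uniformly at most $C(\beta\sqrt{sL}+sL)$. Hoeffding's inequality similarly gives $|w'^\top\Xi w'|\le CL\beta\sqrt{\beta L^5}=o(\beta^2)$.

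Set $\Delta=\|\hat x\hat x^\top-xx^\top\|_F$. The optimality of $\hat x$ implies that w.h.p.

$$\Delta^2\le2\langle\Xi+R,\hat x\hat x^\top-xx^\top\rangle\le C\beta\sqrt{sL}+o(\beta^2).$$

*Step 3: Assembling the estimator.* Let $v=\hat x/\|\hat x\|$, with $v=0$ if $\hat x=0$. Testing $xx^\top-\hat x\hat x^\top$ on the component of $x$ orthogonal to $v$ gives $\|x\|^2-\langle v,x\rangle^2\le\Delta$.

Form $Y'$ by replacing the block $Y_{D^c}$ with $\hat x\hat x^\top$. Let $\hat u$ maximize $w^\top Y'w$ over unit vectors in $\mathbb R^D\oplus\mathbb Rv$. Since $W_{D,D^c}$ is independent of $v$ and $|D|\le s$, the compression of $Y'-zz^\top$ to this space has norm at most

$$\|W_D\|+\|W_{D,D^c}v\|+\Delta=O_P(\sqrt s)+\Delta.$$

Hence $\langle\hat u,z\rangle^2\ge\|z\|^2-3\Delta-O_P(\sqrt s)$, which proves the theorem. $\square$

### A.5. Proof of Theorem 3.2

*Step 1: Constructing the spike.* For $1\le a<a'\le d$, we have $\int_a^{a'}F\le L\max_{x\in[a,a']}xF(x)$. By (6), there is therefore $t_1\in[(1+\epsilon)\tau,d^{-\epsilon}\sqrt\beta]$ with

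$$d\,t_1F(t_1)\ge d^\epsilon\beta^2/L. \tag{13}$$

Put $t=t_1/(1+\epsilon)$, $\eta=\epsilon/2$, $I=[t,(1+\eta)t]$ and $b=(1+1/L)\sqrt\beta$. For $a$ uniform on $I$, define

$$k=(1-\|\mu\|_2^2)\,\beta b^2/\mathbb Ea^2=\Theta(\beta^2/t^2).$$

Since $\tau\le t\le d^{-\epsilon}\sqrt\beta$ and $\mathbb Ea^2\ge(1+\eta)t^2$,

$$c\beta d^{2\epsilon}\le k\le(1+o(1))\,s/(1+\eta). \tag{14}$$

Set $z_l=\mu_lb$ for $l\le r$. Declare each $j>r$ *active* independently with probability $\pi_0=k/(d-r)$. For active $j$, draw $a_j$ uniformly from $I$ and set $z_j=a_j/b$. All other coordinates are zero. Let $\beta'=\|z\|^2$ and $u=z/\|z\|$.

By (14), $z$ is $s$-sparse w.h.p. Also,

$$\sum_{j>r}z_j^2=(1-\|\mu\|_2^2)\beta\,(1+O_P(k^{-1/2})).$$

Since $k^{-1/2}=o(1/L)$, w.h.p. $\beta\le\beta'\le b^2$. Then $\mu_l\le u_l\le(1+1/L)\mu_l$ for $l\le r$, and in particular $u\in\mathcal U(s,\mu)$.

*Step 2: Revealing atypical indices.* Call an active index $j$ *exposed* if $|W_{lj}|>\eta t\mu_l$ for some $l\le r$. Let $q$ be the probability that an active index is exposed, and let $\mathcal E$ be the exposed set. Since $t\to\infty$ and $\mathbb EZ^2<\infty$, we have $t^2q\to0$.

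For $i,j>r$, the product $z_iz_j$ is at most $\theta_0:=4t^2/\beta\le4d^{-2\epsilon}$. Moreover, $\theta_0^2\,\mathbb E|\mathcal E|=\theta_0^2kq=O(t^2q)$. Markov's inequality gives

$$\theta_0^2|\mathcal E|\le1\ \text{ w.h.p.},\qquad\|z_{\mathcal E}\|^2=o_P(\beta). \tag{15}$$

Let $H=[r]\cup\mathcal E$ and $J=H^c$. Condition on $(\mathcal E,z_H,Y_H)$, with $\theta_0^2|\mathcal E|\le1$. The indices in $J$ remain independent, and each is active with probability $\pi=\pi_0(1-q)/(1-\pi_0q)\le\pi_0$.

Give each inactive $j$ a dummy amplitude $a_j=(Y_{1j}-Z_j')/\mu_1$, with independent $Z'_j\sim f$. Call $(a_j,Y_{H,j})$ the *mark* of $j\in J$. The mark of an inactive index has density

$$\mu_1f(y_1-\mu_1a)\prod_{i\in H}f(y_i).$$

The mark of an active index has density

$$\frac{\mathbf 1\{a\in I\}}{\eta t(1-q)}\prod_{l\le r}\Big[f(y_l-\mu_la)\,\mathbf 1\{|y_l-\mu_la|\le\eta t\mu_l\}\Big]\prod_{i\in\mathcal E}f(y_i-z_ia/b).$$

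*Step 3: Bounding the posterior.* Wherever the active density is positive, $|y_l|\le(1+2\eta)t\mu_l=\mu_lt_1$ for all $l\le r$. By monotonicity of $f$, the ratio $R$ of the active density to the inactive density satisfies

$$R\le\frac{C\,\Gamma}{t_1F(t_1)},\qquad\Gamma=\mathbf 1\{a\in I\}\prod_{i\in\mathcal E}\frac{f(y_i-z_ia/b)}{f(y_i)}. \tag{16}$$

For an integer $m\ge2$, let $\psi_m(\theta)=\mathbb E\,(f(Z-\theta)/f(Z))^m$. We have $\psi_m(0)=1$ and $\psi_m'(0)=0$. By (3) and Hölder's inequality, $\psi_m''$ is bounded on $[-1,1]$. Hence $\psi_m(\theta)\le1+C_m\theta^2$ there.

Given $a\in I$, the $m$-th moment of $\Gamma$ equals $\prod_{i\in\mathcal E}\psi_m(z_ia/b)$ for an inactive index. For an active index, it equals the same product with $\psi_{m+1}$. Since $z_ia/b\le\theta_0$, (15) bounds both products by a constant. Taking $m>8/\epsilon$, Markov's inequality and a union bound give $\Gamma_j\le d^{\epsilon/8}$ for all $j\in J$ w.h.p.

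Given the marks, the activity indicators $\xi_j$ are independent, with means $p_j=\pi R_j/(1-\pi+\pi R_j)$. By (13) and (16), w.h.p.

$$\max_jp_j\le CL\,k\,d^{-7\epsilon/8}/\beta^2. \tag{17}$$

Before the marks are drawn, the $p_j$ are independent $[0,1]$-valued variables with total mean $\pi|J|\le k$. Thus $\sum_jp_j\le2k$ w.h.p.

*Step 4: Applying the reduction.* Set

$$\delta=\epsilon/4,\qquad\Lambda=d^\delta,\qquad\omega_j=\frac{a_j\mathbf 1\{a_j\in I\}}{2t},\qquad B=\frac{4\Lambda kt^2}{b^2}=\Theta(\Lambda\beta).$$

Let $\mathcal D$ consist of $\mathcal E$, $J$, $z_H$, $Y_H$, the marks, $p$ and $\omega$. It can be sampled by simulating the model.

We check the hypotheses of Lemma A.6. By (14) and $s=o(\beta^2)$, we have $Bd^\delta\le k\le\min\{B^2,d\}$ for large $d$. The lemma's parameter is $\rho=\Theta(kd^{-3\epsilon/4}/\beta^2)$, so (7) follows from Step 3.

With $x=\omega\odot\xi$, we have $z_J=(2t/b)x$. The matrix in Lemma A.6 is therefore

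$$X=\Lambda z_Jz_J^\top+\mathrm{GOE}.$$

Since $\theta_0\le1/\Lambda$, Lemma A.4 applies to each entry above the diagonal. Divide each diagonal entry by $\Lambda$ and add independent $\mathcal N(0,2-2\Lambda^{-2})$ noise. Conditionally on $(\mathcal D,\xi)$, the resulting symmetric matrix is within $O(1/d)$ of $z_Jz_J^\top+W_J$ in law.

In the model, $W_J$ is fresh noise given $(\mathcal D,\xi)$, and $\mathcal D$ contains every entry of $Y$ outside $J\times J$. We can thus simulate $Y$ from $(\mathcal D,X)$ and run any polynomial-time estimator on it. Lemma A.6 with $v=\hat u_J$ yields

$$\langle\hat u_J,z_J\rangle=o_P(t\sqrt k/b)=o_P(\sqrt\beta).$$

Together with (15) and Step 1, this gives $|\langle\hat u,u\rangle|\le\|u_{[r]}\|+o_P(1)=\|\mu\|_2+o_P(1)$. $\square$

### A.6. Proofs of the Corollaries

*Proof of Corollary 4.1.* We have $F(a)=a^{-r(\nu+1)+o(1)}$ and $\tau=d^{\chi-\phi/2+o(1)}$. For any $a=\tau d^{o(1)}$, both $\Psi(a,2a)/\beta^2$ and $\Psi(a,\infty)/\beta^2$ equal

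$$(d/s)\,\tau^{-r(\nu+1)-1}d^{o(1)}. \tag{18}$$

If $\chi<\chi_*$, then (18) grows polynomially. So does $\sqrt\beta/\tau$, since $\chi<\phi$. Hence (6) holds for small $\epsilon$.

If $\chi>\chi_*$, then either (18) decays polynomially or $\chi>\phi$. In the latter case, the interval in (5) with $t=\tau/L$ is empty for small $\epsilon$. In both cases, Theorem 2.3 applies with $t=\tau/L$ and gives error $o_P(1)$. $\square$

*Proof of Corollary 4.2.* As $a\to\infty$, uniformly over $b\ge a+1$,

$$\int_a^bF=\exp\big(-(1+o(1))\,c\|\mu\|_\gamma^\gamma a^\gamma\big).$$

Here $\beta^2=d^{\phi+o(1)}$ and $\tau$ is polylogarithmic. For $\epsilon<\phi/4$, it follows that

$$\Psi\big((1\pm\epsilon)\tau,d^{\mp\epsilon}\sqrt\beta\big)/\beta^2=d^{(1-\phi)(1-\vartheta^\gamma(1\pm\epsilon)^\gamma)+o(1)}.$$

For small $\epsilon$, this gives (5) with $t=\tau$ when $\vartheta>1$, and (6) when $\vartheta<1$. $\square$

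*Proof of Corollary 4.3.* Monotonicity gives $f(x)\le\mathbb P(Z\ge x-1)$ for $x\ge1$. If $Z$ is sub-Gaussian, then $f(x)\le e^{-cx^2}$ for large $x$. If all moments are finite, then $f$ decays faster than every power. In the respective cases, $\Psi(\tau/2,\infty)\le1$ eventually at $\beta=C\sqrt{s\log d}$ with $C$ large, and at $\beta=s^{1/2+\eta}$. Theorem 2.3 proves both "if" statements.

Suppose that $Z$ is not sub-Gaussian. There is then a sequence $x_n\to\infty$ with $f(x_n)\ge e^{-o(x_n^2)}$. Fix $C$, so that $\tau$ is a constant multiple of $\sqrt{\log d}$, and take the largest $d=d_n$ with $3\tau\le x_n$. On $[2\tau,3\tau]$, we have $F\ge f(x_n)^r\ge d^{-o(1)}$. Thus $\Psi(2\tau,3\tau)\ge d^{1-o(1)}$, and (6) holds along $(d_n)$ for small $\epsilon$.

Finally, suppose that some moment is infinite. There are then $p>0$ and $x_n\to\infty$ with $f(x_n)\ge x_n^{-p}$. Take $\beta=s^{1/2+\eta}$ and $d=d_n=\lceil x_n^{1/\eta}\rceil$. Since $\tau=d^{\phi\eta+o(1)}$ and $\phi<1$, eventually $3\tau\le x_n$, and so $\Psi(2\tau,3\tau)\ge d^{1-rp\eta}$. Choose $\eta\in(0,1/2)$ with $1-rp\eta>\phi(1+2\eta)$. Then (6) holds along $(d_n)$ for small $\epsilon$, and Theorem 3.2 completes the proof. $\square$
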